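# A SHORT TERMINATION PROOF FOR THE BEST–RITTER QUADRATIC MINIMIZATION ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given that the conjugate direction algorithm of Best and Ritter (1976), with two necessary corrections to its printed updates, stops at a stationary point after finitely many steps. The hypotheses are the original ones: the start is an extreme point, its feasible level set is bounded, and the gradients of active constraints are linearly independent. The objective function need not be convex, and steps of length zero are allowed. The proof rests on writing every update as a product of simplex exchanges and at most one reflection.

AMS (MOS) Subject Classification: 90C20

Key Words: Quadratic programming, conjugate directions, reflections, finite termination.

## 1. Introduction

Best and Ritter [3] gave a method for minimizing a quadratic function, convex or not, under linear inequality constraints. Their main theorem says that it stops at a stationary point after finitely many steps. The proof uses four lemmas, among them a computation with the roots of a quadratic equation and an induction through the branches of five update steps.

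We show that all these branches are composed of two elementary operations, each of which preserves one matrix identity. The quadratic equation and the branch-by-branch induction then become unnecessary. Termination follows because the objective function decreases strictly from one test of the multipliers to the next. This also settles steps of length zero, which the final argument of [3] does not treat. No result of [3] is used.

Two places in the printed algorithm need correction. Step 6 omits a term and does not produce the inverse of the matrix specified in [3, (2.11)], and Step 7b can divide by zero. Examples at the end of Section 4 show that the theorem fails without these corrections.

The ingredients are classical. Carrying conjugacy conditions in a simplex tableau goes back to Beale [1]. Orthogonal updates of a conjugate basis are used by Goldfarb and Idnani [7]; see also [9]. We recall that Householder reflections occur in the later work of Best and Ritter as well, and we claim no novelty for them. Their report [4] treats convex problems and discusses nonconvex extensions; we have not compared its full text with ours. Counting sets of active constraints, and using the sign of the multiplier of a dropped constraint, are standard arguments [8, Section 16.5]. Related methods for indefinite problems are analysed in [5] and [6], and Best [2] shows that several methods coincide on convex problems. What we contribute is the reduction of the whole algorithm of [3] to two operations, and the resulting proof.

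## 2. General description of the algorithm

The problem is

$$\min\{Q(x)=c'x+\tfrac12x'Cx \mid a_i'x\le b_i,\ i=1,\dots,m\},$$

where $x\in E^n$ and $C$ is symmetric. We write $g=c+Cx$. A feasible $x$ is *stationary* if $g$ is a combination, with nonpositive coefficients, of the $a_i$ active at $x$. As in [3], the starting point $x_0$ is an extreme point of the feasible set, and we assume:

**(A1)** At each feasible point the active $a_i$ are linearly independent.

**(A2)** The set of feasible $x$ with $Q(x)\le Q(x_0)$ is bounded.

The algorithm carries columns $c_1,\dots,c_n\in E^n$ with labels $\alpha_i\in\{0,1,\dots,m\}$. The indices in $F=\{i\mid\alpha_i=0\}$ are called *free*, and each has a weight $\theta_i>0$. Put

$$T=\operatorname{span}\{c_i\mid i\in F\},\qquad d_i=\begin{cases}\theta_iCc_i,& i\in F,\\ a_{\alpha_i},& i\notin F.\end{cases}$$

The identity to be maintained is

$$(d_1,\dots,d_n)'(c_1,\dots,c_n)=I. \tag{2.1}$$

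Written out, it consists of three statements.

- (a) $a_{\alpha_i}'c_i=1$ and $a_{\alpha_i}'c_\nu=0$ for distinct $i,\nu\notin F$.
- (b) $a_{\alpha_i}\perp T$ and $Cc_i\perp T$ for $i\notin F$.
- (c) $c_i'Cc_i=1/\theta_i$ and $c_i'Cc_\nu=0$ for distinct $i,\nu\in F$.

In particular, $u'Cv$ is an inner product on $T$. For any vector $a$ let

$$p(a)=\sum_{i\in F}\theta_i(a'c_i)\,c_i .$$

By (c),

$$p(a)'Cv=a'v\quad(v\in T),\qquad a'p(a)=p(a)'Cp(a)>0\ \text{ unless } a\perp T. \tag{2.2}$$

The two operations are as follows. Right-hand sides always refer to the old columns.

**Exchange $E(r,d)$.** This is *admissible* if $d'c_r\neq0$ and $d'c_i=0$ for all $i\in F\setminus\{r\}$. Set

$$c_r\leftarrow\frac{c_r}{d'c_r},\qquad c_i\leftarrow c_i-\frac{d'c_i}{d'c_r}\,c_r\quad(i\ne r).$$

**Reflection $R(r,a)$.** This is *admissible* if $r\in F$ and $a'c_i\ne0$ for some $i\in F\setminus\{r\}$. With

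$$p=p(a),\quad \omega=a'p,\quad \mu=\sqrt{\theta_r\omega},\quad w=p+\mu c_r,\quad \kappa=a'w=\omega+\mu\,a'c_r,$$

set

$$c_r\leftarrow-\frac p\mu,\qquad c_i\leftarrow c_i-\frac{a'c_i}{\kappa}\,w\quad(i\in F\setminus\{r\}).$$

**Lemma 1.** Let (2.1) hold.

i) An admissible $E(r,d)$ changes no free column other than $c_r$. Afterwards (2.1) holds with $d$ in place of $d_r$.

ii) An admissible $R(r,a)$ is well defined and preserves $T$ and (2.1). Afterwards $E(r,a)$ is admissible.

*Proof.* i) The first claim is immediate. The new columns satisfy $d'c_r=1$ and $d'c_i=0$ for $i\neq r$. For $\nu\ne r$, no product $d_\nu'c_i$ changes, because $d_\nu'c_r=0$.

ii) Admissibility gives $\omega>0$ and $w\ne0$. By (2.2) and (c),

$$w'Cw=2\kappa,\qquad w'Cc_r=\kappa/\mu,\qquad w'Cc_i=a'c_i\quad(i\in F\setminus\{r\}).$$

Hence $\kappa>0$, and the new free columns are the images of the old ones under

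$$v\mapsto v-2\,\frac{w'Cv}{w'Cw}\,w .$$

This reflection maps $T$ onto itself and preserves its inner product, so (a), (b) and (c) persist. Since $\kappa=a'w$, the new columns satisfy $a'c_i=0$ for $i\in F\setminus\{r\}$, while $a'c_r=-\omega/\mu\neq0$. ∎

## 3. Detailed statement of the algorithm

At most one index $\ell\notin F$ is *marked*; its constraint is being dropped. The *working set* is

$$W=\{\alpha_i\mid i\notin F,\ i\text{ not marked}\}.$$

Initially $x=x_0$, the labels are the $n$ constraints active at $x_0$, the columns are determined by (2.1), and nothing is marked. Two procedures change the columns.

**Release.** If an index $\ell$ is marked and $c_\ell'Cc_\ell>0$, set $\theta_\ell=1/c_\ell'Cc_\ell$, apply $E(\ell,\theta_\ell Cc_\ell)$, set $\alpha_\ell=0$ and remove the mark. Otherwise do nothing.

**Add($k$).** First select an index $r$:

- If $a_k\not\perp T$, choose any $r\in F$, and apply $R(r,a_k)$ if it is admissible.
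- If $a_k\perp T$, let $r$ be the marked index and remove the mark.

Then apply $E(r,a_k)$ and set $\alpha_r=k$.

One cycle consists of the following steps.

**Step 1.** If an index $\ell$ is marked, set $s=c_\ell$ if $g'c_\ell\ge0$ and $s=-c_\ell$ otherwise, and go to Step 2.

a) If $g\not\perp T$, set $s=p(g)$ and go to Step 2.

b) If $g'c_i\le0$ for all $i\notin F$, stop. Otherwise mark an index $\ell\notin F$ with $g'c_\ell>0$ and set $s=c_\ell$.

**Step 2.** Let

$$\sigma^*=\min\Big\{\frac{a_i'x-b_i}{a_i's}\ \Big|\ a_i's<0\Big\},\qquad \hat\sigma=\begin{cases}g's/s'Cs,& s'Cs>0,\\ \infty,& s'Cs\le0,\end{cases}$$

where the minimum of the empty set is $\infty$. Set $\sigma=\min\{\sigma^*,\hat\sigma\}$, replace $x$ by $x-\sigma s$, and update $g$. If $\sigma^*\le\hat\sigma$, call the cycle *blocked* and let $k$ be any index attaining $\sigma^*$.

**Step 3.** Apply Release. If the cycle is blocked, apply Add($k$) and then Release again. Return to Step 1.

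**Remark (identification with [3]).** This remark only compares formulas and is not used in the proofs.

Steps 1 and 2 are those of [3], where $\ell$ is chosen to maximize $g'c_\ell$. Note that $\hat\sigma=1$ for $s=p(g)$, by (2.2). A cycle begins with a mark exactly when $\delta_j=1$ in [3].

Suppose $a_k\not\perp T$, and write $a=a_k$ and $\beta=a'c_r$. With or without the reflection, Add($k$) gives

$$c_r\leftarrow p/\omega,\qquad c_i\leftarrow c_i-(a'c_i/\omega)\,p\quad(i\notin F).$$

The reflection is skipped exactly when $\omega-\theta_r\beta^2=0$, which is the test used in [3]. Otherwise [3] replaces the remaining free columns by

$$c_i-\frac{a'c_i}{\omega}(1-t\beta)\,p-t\,(a'c_i)\,c_r,\qquad t=\frac{\mu-\theta_r\beta}{\omega-\theta_r\beta^2}.$$

Since $(\mu-\theta_r\beta)\kappa=\mu(\omega-\theta_r\beta^2)$, we have $t=\mu/\kappa$ and $(1-t\beta)/\omega=1/\kappa$. This is the formula of $R(r,a)$. The update steps of [3] are therefore the following instances of our Step 3.

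| Step of [3] | Procedures that act |
|---|---|
| 3 | none |
| 4 | Release |
| 5 | Add |
| 6 | Release, then Add with $r=\ell$ |
| 7a | Add with $a_k\perp T$ |
| 7b, 7c, 7e | Add, the mark remaining |
| 7b, 7c, 7d, 7e | Add, then Release |

After its Steps 3, 4 and 7a, [3] goes directly to Step 1b. Our cycle arrives there too, by Lemma 2 iii) below in the first two cases and because $T=\{0\}$ in the third.

We have corrected evident misprints in [3]: the jump to "Step 2b" in Step 1a, the reversed inequality in Step 1b, subscripts in Steps 7a–7c, and a missing square in Step 7b. The two substantive corrections are these.

**(C1)** The printed Step 6 omits the effect of Release on the columns $c_i$ with $i\notin F$, $i\neq\ell$. We include it. The result is then the inverse of the matrix prescribed in [3, (2.11)].

**(C2)** If $F\ne\emptyset$ and $a_k\perp T$, the printed Step 7b divides by $\omega=0$. In this case we perform the exchange of Step 7a and return to Step 1a.

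## 4. Termination properties

We first examine a single cycle, and then the cycles between two executions of Step 1b.

**Lemma 2.** Assume (A1) and (A2).

i) Every cycle is well defined. It preserves (2.1), the feasibility of $x$, and the property that all constraints in $W$ are active. Moreover $g's\ge0$ and

$$Q(x-\sigma s)\le Q(x)-\tfrac12\sigma\,g's. \tag{4.1}$$

ii) In a blocked cycle, Step 3 enlarges $W$ by exactly the new element $k$.

iii) A cycle that is not blocked is followed by Step 1b.

*Proof.* We use induction over the cycles. By (2.1) and (2.2), the direction satisfies $s\ne0$, $g's\ge0$ and $a_i's=0$ for $i\in W$. Thus the constraints in $W$ stay active, and $k\notin W$.

For finite $\tau$ with $0\le\tau\le\hat\sigma$ we have $\tau s'Cs\le g's$, so $Q(x-\tau s)\le Q(x)-\frac12\tau g's$. The points $x-\tau s$ are feasible for $0\le\tau\le\sigma^*$. Hence $\sigma<\infty$ by (A2), and (4.1) holds.

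The exchange in Release is admissible by (b), and it leaves $c_\ell$ unchanged. In Add, if $a_k\not\perp T$, the exchange is admissible either at once or after the reflection. If $a_k\perp T$, then $a_k's<0$ shows that $s\notin T$. So $s=\pm c_\ell$ with $\ell$ still marked, and $E(\ell,a_k)$ is admissible. Lemma 1 now gives (2.1). Release does not change $W$, and Add inserts the active constraint $k$. This proves i) and ii).

For iii), note that $g\perp T$ as long as an index is marked. This is true when the mark is set, a step along $c_\ell$ preserves it by (b), and Add does not enlarge $T$.

Now let the cycle be unblocked, so that $\sigma=\hat\sigma$ and $s'Cs>0$. If $s=p(g)$, the new gradient $g-Cs$ is orthogonal to $T$ by (2.2). If $s=\pm c_\ell$, the new gradient is orthogonal to $T$ and, by the choice of $\hat\sigma$, to $c_\ell$; Release then makes $\ell$ free. In both cases the cycle ends with $g\perp T$ and no mark. ∎

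By (2.1), $g=\sum_i(g'c_i)d_i$. On entry to Step 1b we have $g\perp T$ and no mark, so

$$g=\sum_{i\notin F}(g'c_i)\,a_{\alpha_i}\in\operatorname{span}\{a_i\mid i\in W\}. \tag{4.2}$$

**Lemma 3.** Assume (A1) and (A2). If Step 1b does not stop the algorithm, it is reached again after at most $n$ cycles, with a strictly smaller value of $Q$.

*Proof.* Each blocked cycle enlarges $W$, and $|W|=n$ leaves no index free or marked. By Lemma 2 iii), Step 1b therefore recurs within $n$ cycles.

Let $\ell$ be marked at the point $x$, and put $h=\alpha_\ell$ and $\lambda=g'c_\ell>0$. Constraint $h$ is active at $x$. Just after the marking, (4.2) gives

$$h\notin W,\qquad g-\lambda a_h\in\operatorname{span}\{a_i\mid i\in W\}. \tag{4.3}$$

Consider any one of these cycles whose Step 2 begins at $x$ with (4.3) in force. Then $g's=\lambda a_h's$, and this number is positive. For $s=p(g)$ this follows from (2.2). For $s=\pm c_\ell$ it follows from $a_h'c_\ell=1$ and $g's\ge0$.

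If $\sigma>0$, then $Q$ decreases strictly by (4.1), and it never increases afterwards. If $\sigma=0$, the cycle is blocked, since $\hat\sigma>0$. As $a_k's<0<a_h's$, we have $k\ne h$, and (4.3) remains in force.

So, unless $Q$ decreases, we return to Step 1b at the same $x$ with both (4.2) and (4.3) valid. Then $a_h$ lies in the span of other gradients active at $x$, contrary to (A1). ∎

**Theorem.** Let $C$ be any symmetric matrix, let $x_0$ be an extreme point of the feasible set, and assume (A1) and (A2). Then the algorithm of Section 3, that is, the Best–Ritter algorithm with corrections (C1) and (C2), stops at a stationary point. It does so within $n\sum_{q=0}^n\binom mq$ cycles, however $\ell$, $k$ and $r$ are chosen.

*Proof.* Suppose Step 1b is entered at $x$, and later at $y$, with the same $W$. Then $x-y$ is orthogonal to $a_i$ for every $i\in W$. By (4.2) it is orthogonal to both gradients, so

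$$Q(x)-Q(y)=\tfrac12\big(\nabla Q(x)+\nabla Q(y)\big)'(x-y)=0 .$$

This contradicts Lemma 3. Hence Step 1b is entered at most once with each set $W$, and these sets have at most $n$ elements. The first cycle enters Step 1b, so Lemma 3 yields termination within the stated bound.

At termination $x$ is feasible, the constraints in $W$ are active, and all coefficients in (4.2) are nonpositive. Thus $x$ is stationary. ∎

**Remark (both corrections are needed).** The following examples start at the origin and satisfy (A1) and (A2). Write $x=(\xi_1,\dots,\xi_n)'$.

For (C1), minimize

$$\tfrac12(\xi_1^2+\xi_2^2+2\xi_2\xi_3+2\xi_3^2)-6\xi_1-5\xi_2-4\xi_3$$

subject to $x\ge0$ and $\xi_1+\xi_2\le7$. The algorithm moves to $(6,0,0)'$ and then to $(6,1,0)'$. There the printed Step 6 yields

$$c_1=\tfrac1{\sqrt2}(1,-1,0)',\qquad c_2=\tfrac12(1,1,0)',\qquad c_3=(0,0,-1)' .$$

Here $c_1$ is free and $c_3'Cc_1\ne0$, which violates (b). The printed algorithm continues to $(4,3,0)'$ and then to $(4,3,\frac12)'$. It stops there, because its only multiplier test gives $g'c_2=-\frac74$. But $g=(-2,-\frac32,0)'$ is not a multiple of the only active gradient $(1,1,0)'$, so this point is not stationary.

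For (C2), minimize $\frac12\xi_1^2-2\xi_1-\xi_2$ subject to $x\ge0$ and $\xi_2\le1$. The algorithm moves to $(2,0)'$ and then, along a direction with $s'Cs=0$, to $(2,1)'$. The new gradient $(0,1)'$ is orthogonal to the free column $(-1,0)'$, so the printed Step 7b divides by zero.
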